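# A Short Proof of Convergence for a Decentralized Algorithm Achieving Pareto Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract—** Menon and Baras showed that when the noise in the learning rule of Marden, Young and Pao decreases to zero slowly enough, the resulting Markov chain is strongly ergodic and the joint action maximizes welfare with probability tending to one. We prove this theorem directly from the rule, using one diagonal rescaling of a matrix and two one-step inequalities. The proof needs no spanning trees, ergodic coefficients or stationary distributions. We also show that the schedule need not be monotone for convergence to the maximizers, whereas strong ergodicity can fail for a nonmonotone schedule.

## I. INTRODUCTION

In some multi-agent systems, such as wind farms, each agent can measure its own payoff but has no model of how the others affect it. Marden, Young and Pao [1] gave a learning rule for this setting whose stationary distribution concentrates on welfare-maximizing actions as a noise parameter $\varepsilon$ tends to zero. Menon and Baras [2, Theorem 5] turned this into a convergence guarantee by lowering $\varepsilon$ while the rule runs.

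Their proof has four ingredients:

1) the identification of the stochastically stable states in [1], which rests on Young's resistance-tree theorem [4];
2) a co-radius computation, carried out in [3];
3) weak ergodicity, obtained by bounding ergodic coefficients over blocks of steps;
4) a further analysis of the stationary distributions in [3], so that a criterion for strong ergodicity [5] applies.

Later work also relies on general machinery. Shah and Marden [6] analyze the rule at fixed noise with resistance trees. Taupin, Leturc and Le Martret [7] treat a related rule with trees and generalized simulated annealing. Benaïm, Bravo and Faure [8] study occupation measures under vanishing noise through spectral gaps.

The proof given here uses none of the four ingredients. Its starting point is that all states in which every agent is content are left with the same probability. Their limiting weights are therefore decided by how often they are entered. A diagonal rescaling gives the entry rates, and a single test function turns them into convergence of the time-varying chain.

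Several of the tools are borrowed. The spreading of discontent (Lemma 3.1) is an argument from [1], and the exponent bound in Lemma 2.1 is a one-step form of a resistance bound found there; see also [6, Appendix A]. Eliminating states by a matrix inverse is Meyer's stochastic complementation [9], applied to perturbed chains in [10], [11]. Diagonal scaling by powers of $\varepsilon$ is familiar from eigenvalue perturbation [12], and corrected test functions from averaging theory [13]. Summable-variation arguments for annealing appear in [14], and Lemma 3.3 is a standard recursion [15]. Our contribution is the way these are combined. Everything we use from them is proved below.

Section II describes the rule and Section III computes the entry rates. The theorem of [2] is stated and proved in Section IV-A as Theorem 1. Section IV-B, which that proof does not use, deals with nonmonotone schedules.

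## NOTATION

Distributions on a finite set are row vectors, functions are column vectors, and inequalities between vectors or matrices are entrywise. We write $\eta(U)$ for the mass of a set $U$, $\mathbf 1_U$ for its indicator, and $Q_{U,V}$ for the submatrix of $Q$ with rows in $U$ and columns in $V$. A nonhomogeneous chain with law $\eta_t$ at time $t$ is *strongly ergodic* if there is a distribution $\pi$ such that $\eta_t\to\pi$ for every starting time and starting distribution.

## II. PROBLEM FORMULATION AND ALGORITHM

### A. Problem Statement

Agent $i\in\{1,\dots,N\}$ has a finite action set $A_i$ with $|A_i|\ge2$ and a payoff $u_i:\mathscr A\to[0,1)$, where $\mathscr A=\prod_iA_i$. The welfare is $W=\sum_iu_i$, and $\mathscr A^*$ is the set of its maximizers. The following condition from [1], [2] is in force throughout.

*Assumption 1:* Whenever $a\in\mathscr A$ and $J$ is a nonempty proper set of agents, there are $i\notin J$ and $a'_J\in\prod_{j\in J}A_j$ with $u_i(a'_J,a_{-J})\ne u_i(a)$.

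### B. The Learning Rule of [1]

Fix $c>N$. Each agent remembers its last action and payoff, and has a mood, content ($C$) or discontent ($D$). A step with noise $\varepsilon\in[0,1]$ has two stages, in which the agents randomize independently.

1) *Actions.* A discontent agent chooses uniformly from $A_i$. A content agent repeats its action with probability $1-\varepsilon^c$, and otherwise chooses uniformly among its other actions. Call the new joint action $b$.
2) *Moods.* A content agent whose action and payoff are both unchanged stays content. Every other agent *redraws* its mood, obtaining $C$ with probability $\varepsilon^{1-u_i(b)}$ and $D$ otherwise.

The joint action determines the remembered payoffs, so this is a Markov chain on $S=\mathscr A\times\{C,D\}^N$. Let $P=P(\varepsilon)$ be its transition matrix. Split $S$ into the all-content states $C^0$, the all-discontent states $D^0$, and the remaining *mixed* states $M$. (If $N=1$, then $M$ is empty and all terms involving it are dropped.)

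A state of $C^0$ is left exactly when some agent changes its action. This has probability
$$\rho(\varepsilon)=1-(1-\varepsilon^c)^N,\qquad \varepsilon^c\le\rho(\varepsilon)\le N\varepsilon^c. \tag{1}$$

Define the *height* of $x=(a,m)$ by
$$h(x)=\sum_{i:\,m_i=C}\bigl(1-u_i(a)\bigr).$$
Thus $h=0$ on $D^0$, and $h=N-W(a)$ on $C^0$.

**Lemma 2.1:** Each entry of $P$ that is not identically zero is a finite product
$$P_{x,y}(\varepsilon)=\alpha\,\varepsilon^{r}\prod_k(1-\varepsilon^{s_k}), \tag{2}$$
with constants $0<\alpha\le1$, $s_k>0$ and $r\ge\max\{0,\,h(y)-h(x)\}$. If $x,y$ are distinct states of $C^0$, then $r>c$.

*Proof:* The pair $(x,y)$ determines the outcome of every draw in the step, and multiplying their probabilities gives (2). An agent that is content in $y$ either did not redraw, and then contributes the same amount to $h(x)$ as to $h(y)$, or did redraw, and then contributes that amount to $r$. Hence $h(y)\le h(x)+r$. A move between distinct states of $C^0$ requires some agent to change its action and then redraw $C$, so $r>c$. ∎

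## III. ENTRY RATES AND A RECURSION

### A. Eliminating the Mixed States

Let $T(\varepsilon)=P_{M,M}(\varepsilon)$.

**Lemma 3.1:** $P_{M,C^0}(0)=0$, and the spectral radius of $T(0)$ is less than one.

*Proof:* When $\varepsilon=0$, content agents repeat their actions and every redraw gives $D$. So discontent agents stay discontent, which proves the first claim. In a mixed state, apply Assumption 1 to the set $J$ of discontent agents. With positive probability they play $a'_J$, which changes the payoff of a content agent and makes it discontent too. Thus $D^0$ can be reached from every mixed state, and $T(0)^n\to0$. ∎

For small $\varepsilon$, it follows that $(I-T)^{-1}=\sum_nT^n$ exists and is nonnegative. For $z\in C^0$, define a function on $S$ by
$$f^z_\varepsilon=\mathbf 1_z\ \text{ off } M,\qquad f^z_\varepsilon=(I-T)^{-1}P_{M,z}\ \text{ on } M. \tag{3}$$
It is the probability that the first state outside $M$ is $z$. By (3) and Lemma 3.1,
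$$Pf^z_\varepsilon=f^z_\varepsilon\ \text{ on } M,\qquad f^z_\varepsilon\to\mathbf 1_z\ \text{ as }\varepsilon\to0. \tag{4}$$
The rows of $P$ indexed by $d\in D^0$ are all equal. Hence $Pf^z_\varepsilon$ is constant on $D^0$, with value
$$\lambda_z(\varepsilon)=P_{d,z}+P_{d,M}(I-T)^{-1}P_{M,z}. \tag{5}$$
We call $\lambda_z$ the *entry rate* of $z$.

### B. Rescaling by Height

**Lemma 3.2:** For each $z\in C^0$, the limit $K_z=\lim_{\varepsilon\to0}\varepsilon^{-h(z)}\lambda_z(\varepsilon)$ exists and lies in $(0,\infty)$.

*Proof:* Put $\tilde P_{x,y}=\varepsilon^{h(x)-h(y)}P_{x,y}$ and $\tilde T=\tilde P_{M,M}$. By Lemma 2.1, these matrices have finite limits $\tilde P(0)$ and $\tilde T(0)$ as $\varepsilon\to0$. For $\varepsilon>0$, the matrix $\tilde T$ is a diagonal conjugate of $T$, so the two have the same characteristic polynomial. By continuity, so do $\tilde T(0)$ and $T(0)$. In particular, $I-\tilde T(0)$ is invertible.

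Since $h(d)=0$ and the diagonal factors on $M$ cancel, (5) gives
$$\varepsilon^{-h(z)}\lambda_z=\tilde P_{d,z}+\tilde P_{d,M}(I-\tilde T)^{-1}\tilde P_{M,z}, \tag{6}$$
and the right side converges. The limit is positive because $\lambda_z\ge P_{d,z}=\varepsilon^{h(z)}/|\mathscr A|$. ∎

We may therefore define a distribution on $S$ by
$$\pi(z)=\lim_{\varepsilon\to0}\frac{\lambda_z(\varepsilon)}{\sum_{w\in C^0}\lambda_w(\varepsilon)}\quad(z\in C^0),\qquad \pi=0\ \text{ off } C^0. \tag{7}$$
Its support consists of the states of least height in $C^0$, that is, the all-content states with joint action in $\mathscr A^*$. On these states $\pi(z)$ is proportional to $K_z$.

### C. A Scalar Recursion

**Lemma 3.3:** Let $\gamma_t\in(0,1]$ and $e_t\ge0$ satisfy $\sum\gamma_t=\infty$ and $\sum e_t<\infty$. If real numbers $v_t$ satisfy
$$v_{t+1}\le(1-\gamma_t)v_t+o(\gamma_t)+e_t$$
for large $t$, then $\limsup v_t\le0$.

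*Proof:* Given $\delta>0$, choose $s$ so large that $\sum_{t\ge s}e_t\le\delta$ and that, for $t\ge s$, the inequality holds with $\delta\gamma_t$ in place of $o(\gamma_t)$. Then $v_{t+1}-\delta\le(1-\gamma_t)(v_t-\delta)+e_t$. Iterating gives
$$v_t-\delta\le(v_s-\delta)\prod_{k=s}^{t-1}(1-\gamma_k)+\delta.$$
The product tends to zero, so $\limsup v_t\le2\delta$. ∎

## IV. THE ANNEALED ALGORITHM

A *schedule* is a sequence $\varepsilon_t\in(0,1]$ tending to zero. The modified algorithm of [2] uses noise $\varepsilon_t$ in step $t$, so the law of its state $\mathbf X_t=(\mathbf a_t,\mathbf m_t)$ obeys $\eta_{t+1}=\eta_tP(\varepsilon_t)$. Write $\rho_t=\rho(\varepsilon_t)$. Theorem 5 of [2] is deduced from Theorem 4 there, which takes the schedule to be monotone. We state that hypothesis explicitly and examine it in Section IV-B.

### A. The Convergence Guarantee

**Theorem 1 ([2], Theorem 5):** Let Assumption 1 hold, and let $(\varepsilon_t)$ be a nonincreasing schedule with
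$$\sum_t\varepsilon_t^c=\infty. \tag{8}$$
Then the chain is strongly ergodic, with limit $\pi$ given by (7), and $\mathbb P[\mathbf a_t\in\mathscr A^*]\to1$.

*Proof:* Fix any starting time and starting distribution.

*Step 1: the mass outside $C^0$ vanishes.* Suppose $\varepsilon^c\le1/2$. From any state, all agents repeat their actions with probability at least $1/|\mathscr A|$. If they do, the content agents stay content, and each of the others becomes content with probability at least $\varepsilon$. Together with (1), this gives, for large $t$,
$$\eta_{t+1}(S\setminus C^0)\le\Bigl(1-\frac{\varepsilon_t^N}{|\mathscr A|}\Bigr)\eta_t(S\setminus C^0)+N\varepsilon_t^c. \tag{9}$$
Since $c>N$, we have $\varepsilon_t^c=o(\varepsilon_t^N)$ and $\sum\varepsilon_t^N=\infty$. Lemma 3.3 yields $\eta_t(S\setminus C^0)\to0$.

*Step 2: a test function.* Fix $z\in C^0$ and $\beta>\pi(z)$, and put
$$g_\varepsilon=f^z_\varepsilon-\beta\sum_{w\in C^0}f^w_\varepsilon .$$
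By (4), $g_\varepsilon\to\mathbf 1_z-\beta\mathbf 1_{C^0}$. In particular, $g_\varepsilon$ is bounded, and it is $o(1)$ off $C^0$. We claim that, at every state,
$$Pg_\varepsilon\le(1-\rho)\,g_\varepsilon+o(\rho)\qquad\text{as }\varepsilon\to0. \tag{10}$$

On $M$ we have $Pg_\varepsilon=g_\varepsilon$ by (4). On $D^0$ we have $Pg_\varepsilon=\lambda_z-\beta\sum_w\lambda_w\le0=g_\varepsilon$ for small $\varepsilon$, by (7). In both cases (10) follows, because $\rho g_\varepsilon=o(\rho)$ off $C^0$.

For $x\in C^0$,
$$(Pg_\varepsilon)(x)=(1-\rho)g_\varepsilon(x)+\sum_{y\ne x}P_{x,y}\,g_\varepsilon(y).$$
If $y\notin C^0$, then $P_{x,y}\le\rho$ and $g_\varepsilon(y)=o(1)$. If $y\in C^0\setminus\{x\}$, then $P_{x,y}=o(\rho)$ by Lemma 2.1 and (1). So the sum is $o(\rho)$, and (10) is proved.

*Step 3: following the schedule.* Let $v_t=\eta_tg_{\varepsilon_t}$ and $e_t=\|g_{\varepsilon_{t+1}}-g_{\varepsilon_t}\|_\infty$ for large $t$. Multiplying (10) by $\eta_t$ gives
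$$v_{t+1}\le\eta_tP(\varepsilon_t)g_{\varepsilon_t}+e_t\le(1-\rho_t)v_t+o(\rho_t)+e_t .$$
By (2), each entry of $P(\varepsilon_t)$ is a finite product of monotone sequences in $[0,1]$, so its increments are absolutely summable. By (3) and Lemma 3.1, $g_\varepsilon$ is a rational function of the entries of $P(\varepsilon)$ whose denominator, $\det(I-T)$, is nonzero at $P(0)$. This function is Lipschitz near $P(0)$, so $\sum e_t<\infty$. Also $\sum\rho_t=\infty$, by (1) and (8).

Lemma 3.3 now gives $\limsup v_t\le0$. Since $v_t=\eta_t(z)-\beta\eta_t(C^0)+o(1)$, we obtain $\limsup\eta_t(z)\le\beta$. Letting $\beta\downarrow\pi(z)$, and using Step 1 off $C^0$, we find that $\limsup\eta_t(x)\le\pi(x)$ for every $x\in S$. Both $\eta_t$ and $\pi$ have total mass one, so $\eta_t\to\pi$. Finally, $\pi$ is supported on states with joint action in $\mathscr A^*$. ∎

*Remark:* The limit $\pi$ is the distribution called $\mu(0)$ in [2]. Indeed, if $\mu(\varepsilon)$ is stationary for $P(\varepsilon)$, then (9) and (10) give $\mu(\varepsilon)(S\setminus C^0)\le N|\mathscr A|\varepsilon^{c-N}$ and $\mu(\varepsilon)g_\varepsilon\le o(1)$. As above, $\mu(\varepsilon)\to\pi$. Thus the result of [1] quoted as Theorem 1 in [2] follows as well.

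### B. Nonmonotone Schedules

Monotonicity was used only to obtain $\sum e_t<\infty$. We now show that it cannot be dropped from the first conclusion of Theorem 1, but can be dropped from the second.

**Theorem 2:** There are payoffs satisfying Assumption 1 and a schedule satisfying (8) for which the chain is not strongly ergodic.

*Proof:* Take two agents, choosing the row and the column of
$$\begin{bmatrix}(\frac12,\frac12)&(\frac12,0)&(0,0)\\[2pt](0,0)&(0,\frac12)&(\frac12,\frac12)\end{bmatrix}.$$
Assumption 1 holds because $u_1$ varies along each row and $u_2$ along each column. Let $z,z'\in C^0$ correspond to the maximizers $(1,1)$ and $(2,3)$.

By the proof of Lemma 2.1, the transitions that survive in $\tilde P(0)$ are those in which no content agent redraws. So, in the limit of (6), either both agents become content together, or one agent $i$ does so first and keeps its action and payoff until the other agent $j$ follows. Given the target action $a$, let $n_i$ count the actions of $j$ that give $i$ the payoff $u_i(a)$ when $i$ plays $a_i$. The limit of (6) is then
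$$\frac16\Bigl(1+\sum_{i=1}^2\frac{n_i}{|A_j|}\sum_{k\ge0}\Bigl(\frac{n_i}{|A_j|}\Bigr)^k\Bigr)=\frac16\Bigl(1+\sum_{i=1}^2\frac{n_i}{|A_j|-n_i}\Bigr).$$
We have $(n_1,n_2)=(2,1)$ for $z$ and $(1,1)$ for $z'$. Hence $K_z=8/12$, $K_{z'}=5/12$ and $\pi(z)-\pi(z')=3/13$.

Use the noise values $\delta_k=k^{-1/c}$ in order, with an optional *pause* after each. The pause after $\delta_k$ is a run of steps at a positive noise level below $\delta_k$. By Lemma 3.1 and continuity, we can choose its length and then its noise level so that, from any distribution, it leaves mass at most $2^{-k}$ on $M$ and changes the mass of each state of $C^0$ by at most $2^{-k}$.

Let $\Delta_k$ be $\eta(z)-\eta(z')$ just before $\delta_k$ is used. If no pauses are taken from some point on, then $\Delta_k\to3/13$ by Theorem 1. If all are taken from some point on, then $P_{d,z}=P_{d,z'}$ and Lemma 2.1 give
$$|\Delta_{k+1}|\le(1-\rho(\delta_k))|\Delta_k|+o(\rho(\delta_k))+O(2^{-k}),$$
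so $\Delta_k\to0$ by Lemma 3.3. Now fix an initial distribution, omit pauses until $\Delta_k>2/13$, take them until $\Delta_k<1/13$, and repeat. The resulting schedule satisfies (8), but $\eta_t$ does not converge. ∎

**Theorem 3:** Under Assumption 1, $\mathbb P[\mathbf a_t\in\mathscr A^*]\to1$ for every schedule satisfying (8).

*Proof:* Step 1 of Theorem 1 still applies. It remains to show that $\eta_t(z)\to0$ when $z\in C^0$ and $h(z)>h^*:=\min_{C^0}h$. Let $F_t(x)$ be the probability, given $\mathbf X_t=x$, that the first visit to $C^0$ at or after time $t$ is at $z$.

It suffices to prove that $F_t\to0$ off $C^0$. Indeed, $P(\varepsilon_t)F_{t+1}=F_t$ off $C^0$ and $F_t=\mathbf 1_z$ on $C^0$. The argument for (10) then gives $P(\varepsilon_t)F_{t+1}\le(1-\rho_t)F_t+o(\rho_t)$, and Lemma 3.3 gives $\eta_t(z)\le\eta_tF_t\to0$.

By Lemma 3.1 and $P(\varepsilon_t)\to P(0)$, a chain started in $M$ at time $s$ reaches $D^0$ before $C^0$ with probability tending to one as $s\to\infty$. So we need only consider a start at $d\in D^0$ at a large time $s$.

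Choose $\theta\in(0,1)$ with $\theta^3$ greater than the spectral radius of $\tilde T(0)$, and an operator norm in which $\|\tilde T(0)\|<\theta^3$. Let $q_t$ be the probability of being in $D^0$ at time $t$ without having visited $C^0$. For large $s$,
$$q_{t+1}\ge\theta q_t,\qquad\sum_{t\ge s}q_t\,\varepsilon_t^{h^*}\le|\mathscr A|. \tag{11}$$
The first bound holds because $P(0)$ never leaves $D^0$. For the second, $q_t\varepsilon_t^{h^*}/|\mathscr A|$ is the probability of first entering $C^0$ in step $t$ by a jump from $D^0$ to a fixed state of height $h^*$, and these events are disjoint.

Let $p_{t,n}$ be the probability of going from $D^0$ at time $t$ through exactly $n$ mixed states and then to $z$. Put $\delta=\max_{0\le k\le n}\varepsilon_{t+k}$. For large $s$ and all $t\ge s$, we have $\|\tilde T(\delta)\|\le\theta^3$, and (2) gives $P(\varepsilon_{t+k})\le\theta^{-1}P(\delta)$ for $0\le k\le n$. Hence, for $n\ge1$ and a constant $L$,
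$$p_{t,n}\le\theta^{-n-1}\delta^{h(z)}\bigl(\tilde P_{d,M}\tilde T^{\,n-1}\tilde P_{M,z}\bigr)(\delta)\le L\theta^{2n}\sum_{k=0}^n\varepsilon_{t+k}^{h(z)}.$$
The final bound also holds for $n=0$ if $L\ge1$. Decompose according to the last visit to $D^0$ before $C^0$, and use (11):
$$F_s(d)=\sum_{t\ge s}\sum_{n\ge0}q_tp_{t,n}\le L\sum_{n\ge0}\theta^n\sum_{k=0}^n\sum_{t\ge s}q_{t+k}\,\varepsilon_{t+k}^{h(z)}\le\frac{L|\mathscr A|}{(1-\theta)^2}\,\sup_{t\ge s}\varepsilon_t^{h(z)-h^*}.$$
This tends to zero as $s\to\infty$. ∎

## V. CONCLUSIONS

The guarantee of Menon and Baras follows from the rescaling (6) and the one-step inequalities (9) and (10). Each hypothesis has a clear role. Assumption 1 makes $I-T(0)$ invertible, $c>N$ drives the mass into the all-content states, condition (8) erases the initial distribution, and monotonicity keeps the weights of tied maximizers from oscillating. Formula (6) also computes those weights, which need not be equal.

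The argument relies on all content states sharing one exit probability, so it does not replace the result on general perturbed chains in [2, Theorem 4]. Whether it adapts to rules with unequal exit probabilities, such as those of [7], is left open.
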